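\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\occ}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Reinforcement Learning Provably Teaches Attention\\ the Optimal Search Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) is known to teach a transformer depth-first search on hidden trees whose branches are equally promising. When branches differ, the agent must also discover \emph{which} search algorithm to run. We study this problem on arbitrary multi-type random trees, of possibly unbounded depth, that are revealed one node at a time and pay a reward only at a goal. The agent is a softmax attention head that points to the next node to expand. If every pair of node types can start a training episode, we prove that plain REINFORCE converges almost surely to optimality among all history-dependent policies, for every constant learning rate $\eta$, batch size and initialization. After finitely many updates, greedy decoding is exactly optimal on search frontiers of every size. With $n$ types of distinct Gittins indices, the cumulative suboptimality over $T$ updates is asymptotic to $\frac{n^3-n}{12\eta}\ln T$, whatever the environment. Sampling is essential: in a three-type environment, exact policy gradient stays below value $\epsilon$ forever although the optimum exceeds $1-\epsilon$. Finally, a variant that keeps the attention scores evenly spaced finds an $\epsilon$-optimal search policy from polynomially many episodes.
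\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A language agent working on a proof or a program keeps several partial attempts open and must repeatedly decide which one to continue. Systems such as Tree of Thoughts \citep{yao2023} make this decision with a hand-written rule, for example depth-first search (DFS) or breadth-first search (BFS). The best rule depends on the task. The appeal of RL is that the agent might find it unaided, from nothing more than the final success of each attempt.

\citet{yang2026} showed that search can indeed emerge in this way. They proved that a two-head transformer, trained with exact policy gradients and a two-stage curriculum, learns DFS on a hidden tree with a balanced goal distribution. In that setting all successful policies have the same expected path length, so the agent need not learn where to look first. For imbalanced goals they identify the optimal policy and observe in experiments that training finds it, but their convergence theory does not cover this case.

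Learning where to look is difficult because the worth of a node lies in its unseen descendants. It therefore depends on how the agent will rank those descendants against every other open node, and the same parameters govern all these comparisons. This paper addresses the following question.
\begin{center}
\emph{Does policy-gradient training from sparse reward discover the optimal way\\ to search a hidden tree, whatever that way happens to be?}
\end{center}

\subsection{Our Contributions}

We let each node carry one of $n$ observable types, which determines its unknown chance of being a goal and the unknown law of its children. An attention head scores the open nodes and samples one to expand. The policy has $n$ effective parameters, while the state space is in general infinite.

\begin{itemize}
\item \textbf{Global convergence to optimal search.} In every such environment, REINFORCE converges almost surely to the optimal value among all policies (Theorem~\ref{thm:main}). The learning rate, batch size and initialization are arbitrary, ties between types are allowed, and there is no curriculum, freezing or regularization. We require that each pair of types can start a training episode. Without this condition the conclusion can fail (Proposition~\ref{prop:coverage}).

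\item \textbf{Generalization and a universal learning curve.} Training may start from two-node frontiers only, yet greedy decoding becomes exactly optimal from every frontier. When the Gittins indices are distinct, consecutive attention scores separate like $\ln T$, and the leading term of the cumulative suboptimality depends only on $n$ and $\eta$ (Theorem~\ref{thm:rate}).

\item \textbf{Sampled gradients succeed where exact gradients fail.} The objective can have almost worthless local maxima that trap exact policy gradient from zero initialization (Theorem~\ref{thm:trap}). Theorem~\ref{thm:main} therefore cannot be obtained by following the population dynamics.

\item \textbf{Polynomial sample complexity.} The same gradient estimator, used with evenly spaced scores, gives a policy that is $\epsilon$-optimal from every frontier after polynomially many episodes, with no dependence on gaps between indices (Theorem~\ref{thm:poly}).
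\end{itemize}

Our model does not contain that of \citet{yang2026}. Their agent walks along edges, seeks a single hidden goal, and learns to read off from its history which actions it has tried. Ours is shown the open nodes and learns the selection rule. Theorems~\ref{thm:main} and~\ref{thm:rate} are asymptotic, and the finite-time guarantee is for the modified algorithm.

\subsection{Related Work}

\paragraph{Transformers that search.} Besides \citet{yang2026}, training dynamics under outcome rewards have been analyzed for chain traversal \citep{ranmilo2026} and group composition \citep{huang2026}. \citet{ma2026} show that a DFS circuit can be learned from chain-of-thought data. In each case the target procedure is fixed in advance. \citet{kim2026} study transformers that select nodes from the frontier of an unknown tree, which is the interface we use. They give constructions and imitation experiments, but no training guarantee.

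\paragraph{Global convergence of policy gradient.} Almost sure convergence with any constant learning rate is known for bandits \citep{mei2024}, tabular finite-horizon MDPs \citep{robertson2025}, and bandits with suitable linear features \citep{lin2025}. From this line of work we borrow the comparison of cumulative drift with cumulative noise in the proof of Theorem~\ref{thm:rate}. Standard guarantees for MDPs with shared parameters require approximately realizable action values or closure under policy improvement \citep{agarwal2021,bhandari2024,chen2026}. We assume neither.

\paragraph{Index policies.} Our environment is a branching bandit, for which a fixed priority order is optimal \citep{gittins1979,weiss1988}. Lemma~\ref{lm:decomp} is a form of the conservation-law analysis of \citet{bertsimas1996}; see also \citet{garbe1998}. Neither it nor the index theorem is new, and we prove both for completeness. Existing learning methods estimate the model or the indices \citep{duff1995,gast2021,dhankhar2024}. To our knowledge, it was not known that unmodified policy gradient with one score per type reaches the index policy.

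\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $S^c=[n]\setminus S$. For $v\in\R^n$ and $S\subseteq[n]$ we set $X_S(v)=\sum_{i\in S}v_i$. The size of a multiset $s$ is $|s|$.

\section{Optimal Tree Search via Reinforcement Learning}

\subsection{Search in a Branching Environment}

\paragraph{Environment setup.} Fix $n,k\ge2$. The type of a node stands for what the agent can see about it, such as its depth or a verifier score. The \emph{frontier} $s$ is the multiset of types of the open nodes. At each step the agent expands one open node. If its type is $x$, then, independently of the past:
\begin{itemize}
\item with probability $r_x$ the node is a goal, and the episode ends in success;
\item with probability $p_x$ it is replaced by at most $k$ children, possibly none, whose number and types have an arbitrary joint law depending on $x$;
\item with probability $1-r_x-p_x$ the episode ends in failure.
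\end{itemize}
An episode also fails if the frontier becomes empty. We represent every terminal state by $s=\emptyset$. Types may recur along a path, so the tree can be infinite.

\paragraph{Markov decision process.} Nodes of equal type are interchangeable, so the action $a_h$ at step $h$ is a type present in the frontier $s_h$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. A trajectory $\tau$ has return $G(\tau)=\gamma^{h-1}$ if it finds a goal at step $h$, and $G(\tau)=0$ if it never does. Let $V^\pi(s)$ be the expected return of $\pi$ from $s$, and let $V^\star(s)$ be its supremum over all randomized history-dependent policies. For stationary $\pi$, let $Q^\pi(s,x)=r_x+\gamma\,\E V^\pi(s')$, where $s'$ is the next frontier.

Training episodes start from $s_1\sim\rho$, with $1\le|s_1|\le k$. We write
\[
J(\pi)=\E_{s\sim\rho}V^\pi(s),\qquad J^\star=\E_{s\sim\rho}V^\star(s),\qquad \rho_{\min}=\min_{i\ne j}\rho(\{i,j\}).
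\]
Discounted sums over the steps of an episode are denoted by
\[
\occ{f}_{\pi,s}=\E_\pi\Big[\sum_h\gamma^{h-1}f(s_h,a_h)\,\Big|\,s_1=s\Big],\qquad \occ{f}_\pi=\E_{s\sim\rho}\occ{f}_{\pi,s}.
\]

Replacing $(\gamma,p_x)$ by $(\sqrt\gamma,\sqrt\gamma\,p_x)$ preserves all values and makes episodes finite almost surely. A classical Markovian or branching bandit with bounded offspring, rewards $c_x\in[0,1]$ and discount $\gamma^2$ is the case $p_x=\gamma$, $r_x=(1-\gamma)c_x$, up to a factor $1-\gamma$ in the values.

\subsection{Attention Architecture}

The agent is a pointer head \citep{vinyals2015}: its attention weights are its action probabilities. Let $Z=(z_1,\dots,z_n)$ hold the type embeddings, and let $E(s)$ have one column $z_x$ for each open node of type $x$. Given a query token $q$ and a trainable key--query matrix $W$, the agent samples a node from $\mathsf{softmax}(E(s)^\top Wq)$. As in \citet{yang2026}, we take the embeddings to be orthonormal.

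\begin{asmp}[orthonormal embeddings]\label{asmp:emb}
$Z^\top Z=I_n$ and $\|q\|_2=1$.
\end{asmp}

Define the \emph{scores} $\theta=Z^\top Wq\in\R^n$. If $s(x)$ counts the open nodes of type $x$, then
\begin{equation}\label{eq:policy}
\pi_\theta(x\mid s)=\frac{s(x)e^{\theta_x}}{\sum_y s(y)e^{\theta_y}}.
\end{equation}
Since $\nabla_W=Z\,\nabla_\theta\,q^\top$, a gradient step on $W$ is exactly a gradient step on $\theta$ with the same learning rate. We work with $\theta$ from now on, and write $V^\theta$, $J(\theta)$ and so on. The \emph{greedy decoding} of $\theta$ always expands a node of highest score, with ties broken arbitrarily.

\subsection{Construction of the Optimal Search Policy}

An \emph{order} $\sigma$ is a list $\sigma(1),\dots,\sigma(n)$ of the types. We identify it with the policy that expands the earliest listed type present. For $l\in[n-1]$, \emph{cut} $l$ separates $S_l=\{\sigma(1),\dots,\sigma(l)\}$ from the other types. A pair $(s,x)$ \emph{violates} the cut if $x\notin S_l$ although $s$ contains a type in $S_l$. The \emph{gap} of $\theta$ at the cut is $g_l(\theta)=g_{S_l}(\theta)$, where
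\[
g_S(\theta)=\min_{i\in S}\theta_i-\max_{j\notin S}\theta_j .
\]
The next lemma attaches a price to violating each cut.

\begin{lm}[value decomposition]\label{lm:decomp}
For every order $\sigma$ there are numbers $\nu_1,\dots,\nu_n\in[0,1]$ and functions $w_1,\dots,w_{n-1}$ with the following properties. We have $w_l(s,x)\in[H^{-2},1]$ if $(s,x)$ violates cut $l$, and $w_l(s,x)=0$ otherwise. With $\Delta_l=\nu_l-\nu_{l+1}$, for all frontiers $s$, actions $x$ and policies $\pi$,
\begin{equation}\label{eq:decomp}
V^\sigma(s)-Q^\sigma(s,x)=\sum_{l=1}^{n-1}\Delta_l\,w_l(s,x),\qquad
V^\sigma(s)-V^\pi(s)=\sum_{l=1}^{n-1}\Delta_l\occ{w_l}_{\pi,s}.
\end{equation}
\end{lm}

Call cut $l$ \emph{positive}, \emph{negative} or \emph{neutral} according to the sign of $\Delta_l$. The non-neutral cuts divide $\sigma$ into \emph{blocks}. Suppose cut $l$ is negative. Permute the types within blocks in any way, and then exchange the types in positions $l$ and $l+1$. The resulting order $\sigma'$ violates no non-neutral cut of $\sigma$ other than $l$, and it violates $l$ at once when started from the two exchanged types. Hence
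\begin{equation}\label{eq:swap}
J(\sigma')\ge J(\sigma)+|\Delta_l|\,\rho_{\min}H^{-2}.
\end{equation}

\begin{thm}[Attention implements optimal search]\label{thm:construction}
Some order has no negative cut. Every such order $\sigma$ satisfies $V^\sigma=V^\star$ and, for all $\theta$ and $s$,
\[
V^\star(s)-V^\theta(s)\le kH^2|s|\sum_{l:\Delta_l>0}e^{-g_l(\theta)}.
\]
If $g_l(\theta)>0$ at every positive cut, the greedy decoding of $\theta$ is optimal from every frontier.
\end{thm}

Both results are proved in Appendix~\ref{app:construction}. For an order without negative cuts, the $\nu_l$ are the Gittins indices. We say that the environment has \emph{distinct indices} if some order has only positive cuts.

The optimal order can encode quite different algorithms. Consider a perfect $k$-ary tree whose types are its levels. If only leaves can be goals, the optimal order is DFS. If all nodes can be goals, with a probability that decreases with depth, it is BFS. Appendix~\ref{app:construction} verifies both examples.

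\section{Training Dynamics and Generalization}

\subsection{Training Distribution and Policy Gradient}

\paragraph{Training distribution.} We ask that any two types can be the roots of a training forest. This concerns only $\binom n2$ states of the MDP.

\begin{asmp}[pair coverage]\label{asmp:cov}
$\rho_{\min}>0$.
\end{asmp}

\paragraph{Training with REINFORCE.} At iteration $t$ we draw $b$ independent episodes $\tau_1,\dots,\tau_b$ from $\pi_{\theta^{(t)}}$ and apply the update of \citet{williams1992}:
\begin{equation}\label{eq:update}
\theta^{(t+1)}=\theta^{(t)}+\frac\eta b\sum_{j=1}^b\widehat\nabla(\tau_j;\theta^{(t)}),\qquad
\widehat\nabla(\tau;\theta)=G(\tau)\sum_h\nabla\ln\pi_\theta(a_h\mid s_h).
\end{equation}
Episodes that find no goal contribute zero.

\subsection{Convergence to Optimal Search}

\begin{thm}[Global convergence and generalization]\label{thm:main}
Suppose Assumptions~\ref{asmp:emb} and~\ref{asmp:cov} hold. For every environment, $\eta>0$, $b\ge1$ and $\theta^{(0)}\in\R^n$, almost surely
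\[
\lim_{t\to\infty}\ \sup_{s\neq\emptyset}\ \frac{V^\star(s)-V^{\theta^{(t)}}(s)}{|s|}=0 .
\]
Moreover, almost surely there is a finite time after which the greedy decoding of every iterate is optimal from every frontier.
\end{thm}

The late phase of training can be described exactly. Let $\Reg(T)=\sum_{t<T}\big(J^\star-J(\theta^{(t)})\big)$.

\begin{thm}[Universal learning curve]\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, almost surely
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\ln T}\le\frac{n^3-n}{12\eta}.
\]
If the indices are distinct and $\sigma$ is the optimal order, then almost surely
\[
\frac{\Reg(T)}{\ln T}\to\frac{n^3-n}{12\eta},\qquad
\frac{\theta^{(T)}_{\sigma(l)}}{\ln T}\to\frac{n+1}2-l\quad(l\in[n]),
\]
and $V^\star(s)-V^{\theta^{(T)}}(s)\le|s|\,T^{-1+o(1)}$ uniformly in $s$.
\end{thm}

To leading order, the scores thus record the ranking of the Gittins indices and nothing about their values. Even without greedy decoding, the policy is asymptotically optimal on frontiers of size up to $T^{1-\delta}$, for any fixed $\delta>0$. For $n=2$ the constant is $1/(2\eta)$, which also appears in the two-armed bandit analysis of \citet{baudry2025}.

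\paragraph{How the proof works.} The value $J(\theta^{(t)})$ may have to decrease on the way to the optimum, so we measure progress through orders. Suppose the scores roughly follow an order $\sigma$.
\begin{enumerate}
\item[(i)] With probability bounded below, a bounded run of successful episodes follows $\sigma$. On that run REINFORCE acts as a perceptron, and its value nearly reaches $J(\sigma)$ or exceeds it. This is where sampling is used.
\item[(ii)] Once all non-neutral cuts have wide gaps, the total score above cut $l$ drifts with the sign of $\Delta_l$. A potential function shows that positive cuts then tend to stay wide, although tied types may move exponentially faster than this drift.
\item[(iii)] Meanwhile some negative cut, if there is one, must narrow. The scores then roughly follow a strictly better order, by \eqref{eq:swap}.
\end{enumerate}
There are finitely many orders, so the probability of convergence is bounded below uniformly over starting points. L\'evy's zero--one law raises it to one. Appendix~\ref{app:main} gives the details.

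\paragraph{The role of coverage.} Assumption~\ref{asmp:cov} cannot simply be removed, even if one only wants optimality on the training distribution.

\begin{prop}[failure without coverage]\label{prop:coverage}
There is a three-type environment with a single initial frontier and $J^\star=3/4$ such that, for every $\eta>0$ and $b\ge1$, REINFORCE from $\theta^{(0)}=0$ has $\limsup_tJ(\theta^{(t)})\le1/2$ with positive probability.
\end{prop}

\section{Exact Gradients and Finite-Time Guarantees}

\paragraph{Benefit of sampling.} Analyses of training dynamics often replace \eqref{eq:update} by its mean. For optimal search, this replacement can reverse the outcome.

\begin{thm}[Exact policy gradient fails]\label{thm:trap}
For every $\epsilon\in(0,1/10]$ there are a three-type environment, a discount $\gamma$ and a distribution $\rho$ satisfying Assumption~\ref{asmp:cov} such that $J^\star>1-\epsilon$ and the following holds. For every $\eta\le1/(6H^2)$, the iterates $\theta^{(t+1)}=\theta^{(t)}+\eta\nabla J(\theta^{(t)})$ from $\theta^{(0)}=0$ satisfy $J(\theta^{(t)})<\epsilon$ for all $t$.
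\end{thm}

In the same environment, with the same learning rate, every finite batch size reaches the optimum. As $b\to\infty$, any fixed number of sampled iterates converge in probability to the exact ones. Hence no bound on the convergence time in Theorem~\ref{thm:main} can be uniform in $b$.

\paragraph{Policy gradient with evenly spaced scores.} Step (i) of the proof waits for a possibly rare run of episodes. We can avoid the wait by keeping the scores evenly spaced. Given parameters $\beta,\omega,b$ and any initial order $\sigma$, repeat the following round.
\begin{enumerate}
\item Set $\theta_{\sigma(l)}=-\beta l$ for all $l$. Draw $b$ episodes and let $\overline\nabla$ be the average of their estimates $\widehat\nabla(\tau_j;\theta)$.
\item If $X_{S_l}(\overline\nabla)<-3\omega$ for some $l\in[n-1]$, exchange $\sigma(l)$ and $\sigma(l+1)$ for one such $l$. Otherwise stop and output $\theta$.
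\end{enumerate}

\begin{thm}[Polynomial sample complexity]\label{thm:poly}
Suppose Assumptions~\ref{asmp:emb} and~\ref{asmp:cov} hold, and let $\epsilon,\delta\in(0,1/2)$. With the parameters in \eqref{eq:params}, with probability at least $1-\delta$, the procedure stops after
\[
\mathsf{poly}(n,k,H,1/\rho_{\min},1/\epsilon)\cdot\ln(1/\delta)
\]
episodes, and the greedy decoding of its output has value at least $V^\star(s)-\epsilon$ from every frontier $s$.
\end{thm}

Proposition~\ref{prop:coverage} and Theorems~\ref{thm:trap} and~\ref{thm:poly} are proved in Appendix~\ref{app:other}.

\section{Conclusion}

An attention head trained by REINFORCE on terminal rewards learns the optimal search rule of any branching environment, provided that training compares every pair of types. Depending on the environment, the same procedure produces DFS, BFS or another best-first rule, and the rule transfers to frontiers of every size. Sampling noise is part of the reason it succeeds. Three questions remain open: how long unmodified REINFORCE takes with a well-chosen learning rate, whether the frontier and the node types can be learned jointly with the selection rule, and what happens when the embeddings are correlated.

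\appendix

\section{Proof of Convergence and Generalization}\label{app:main}

\subsection{Notation and Key Lemmas}

Let $\xi$ denote the random increment in \eqref{eq:update} from a given $\theta$, and put
\[
d=\eta H,\qquad c_0=\frac{\rho_{\min}}{2H^2},\qquad C_0=8k^4H^5 .
\]
Other constants may depend on the environment, $\gamma$, $\rho$, $\eta$ and $b$, but not on $\theta$ or $t$. Adding a constant to all scores changes neither the policy nor the increments, and $\sum_i\xi_i=0$. We therefore assume $\sum_i\theta_i=0$, so that
\begin{equation}\label{eq:X}
X_S(\theta)=\frac1n\sum_{i\in S,\ j\notin S}(\theta_i-\theta_j).
\end{equation}
Whenever an order $\sigma$ is fixed, we relabel the types so that $\sigma(l)=l$, let $K$ be the set of non-neutral cuts, and write
\[
X_l=X_{S_l},\qquad L_l(\theta)=\occ{w_l}_\theta,\qquad \zeta(\theta)=\sum_{m\in K}e^{-g_m(\theta)} .
\]
The scores that follow $\sigma$ up to an error $R\ge0$ form the set
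\[
\mathcal C(\sigma,R)=\{\theta:\ \theta_i\ge\theta_j-R\text{ whenever $i$ precedes $j$ in }\sigma\}.
\]

We will use some elementary bounds. Under $\rho$ we have $|s_h|\le kh$, so $\occ{|s|}_\theta\le kH^2$ and $\occ{|s|^2}_\theta\le2k^2H^3$. If $s$ contains a type in $S$, then \eqref{eq:policy} gives $\pi_\theta(S^c\mid s)\le|s|e^{-g_S}$. From an arbitrary initial frontier $s$ we have $|s_h|\le kh|s|$, and therefore
\begin{equation}\label{eq:viol}
\occ{w_l}_{\theta,s}\le kH^2|s|\,e^{-g_l(\theta)}.
\end{equation}

The following lemmas are proved in Appendix~\ref{app:lemmas}. The first two describe a single update.

\begin{lm}[increments]\label{lm:incr}
We have $\E\xi=\eta\nabla J(\theta)$, and $|X_S(\xi)|\le d$ for all $S$. If $|\theta_i-\theta_j|\ge g$ for all $i\in S$ and $j\notin S$, then $\E|X_S(\xi)|\le\eta C_0e^{-g}$.
\end{lm}

\begin{lm}[gradient across a cut]\label{lm:drift}
For every order, every cut $l$ and every $\theta$,
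\[
\frac{2c_0}{1+e^{g_l}}\le L_l\le C_0e^{-g_l},\qquad
\big|X_l(\nabla J)-\Delta_lL_l\big|\le C_0\,\zeta\,e^{-g_l}.
\]
In particular, $L_l\ge c_0e^{-g_l}$ when $g_l\ge0$.
\end{lm}

An upward drift of $X_S$ does not directly control $g_S$, because the scores on each side of the cut can spread out. The next lemma bridges the two.

\begin{lm}[a potential for the gap]\label{lm:potential}
Fix $\emptyset\ne S\subsetneq[n]$ and $c>0$, and write $g=g_S(\theta)$. There are a function $\Psi$ and constants $\lambda,\lambda',c',\Gamma>0$ such that:
\begin{enumerate}
\item[(a)] $\Psi(\theta)\ge e^{-1-\lambda\max\{g,0\}}$ for all $\theta$, and $\Psi(\theta)\le e^{-\lambda'g}$ if $g\ge0$;
\item[(b)] if $g\ge\Gamma$ and $X_S(\nabla J(\theta))\ge ce^{-g}$, then $\E\Psi(\theta+\xi)\le(1-c'e^{-g})\Psi(\theta)$.
\end{enumerate}
\end{lm}

\begin{lm}[behavior from wide gaps]\label{lm:wide}
For every order $\sigma$ there are $\Gamma_1\ge\Gamma_0>0$ with the following property. Suppose $g_l(\theta^{(0)})\ge\Gamma_1$ for all $l\in K$.
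\begin{enumerate}
\item[(a)] If $\sigma$ has no negative cut, then with probability at least $1/2$, $g_l(\theta^{(t)})\to\infty$ for all $l\in K$.
\item[(b)] Otherwise, with probability at least $1/2$, the iterates reach a point where some negative cut has gap below $\Gamma_0$ and all cuts in $K$ have gap at least $-2d$.
\end{enumerate}
\end{lm}

\begin{lm}[matching an order]\label{lm:steer}
For every order $\sigma$, $R\ge0$ and $\delta\in(0,1)$ there are $t_0<\infty$ and $p_0>0$ such that, from any $\theta^{(0)}\in\mathcal C(\sigma,R)$, with probability at least $p_0$ some $t\le t_0$ has $J(\theta^{(t)})\ge J(\sigma)-\delta$.
\end{lm}

\begin{lm}[passing to a better order]\label{lm:pivot}
Fix $\sigma$ and $R,\Gamma\ge0$. Suppose $g_m(\theta)\ge-R$ for all $m\in K$, and $g_l(\theta)\le\Gamma$ for some negative cut $l$. Then $\theta\in\mathcal C(\sigma',\Gamma+2R)$ for an order $\sigma'$ with $J(\sigma')>J(\sigma)$.
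\end{lm}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal E$ be the event that, for some order without negative cuts, $g_l(\theta^{(t)})\to\infty$ at all its positive cuts. By Theorem~\ref{thm:construction}, both conclusions hold on $\mathcal E$. Put $f(\theta)=\PP(\mathcal E\mid\theta^{(0)}=\theta)$. We claim that
\begin{equation}\label{eq:claim}
\inf_{\theta\in\mathcal C(\sigma,R)}f(\theta)>0\qquad\text{for every order $\sigma$ and every }R\ge0 .
\end{equation}

We use downward induction on $J(\sigma)$ over the finitely many orders. Fix $\sigma$ and $R$, and assume \eqref{eq:claim} for all orders of larger value. Let $\Gamma_1$ be as in Lemma~\ref{lm:wide}. If $J(\theta)\ge J(\sigma)-\delta$ and all negative cuts have gap at least $\Gamma_2$, then \eqref{eq:decomp} and Lemma~\ref{lm:drift} give
\[
\sum_{l:\Delta_l>0}\frac{2c_0\Delta_l}{1+e^{g_l(\theta)}}\le\delta+nC_0e^{-\Gamma_2}.
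\]
Fix $\delta$ small enough and $\Gamma_2\ge\Gamma_1$ large enough that this inequality forces $g_l(\theta)\ge\Gamma_1$ at every positive cut.

Start in $\mathcal C(\sigma,R)$. By Lemma~\ref{lm:steer}, with probability at least $p_0$ we reach a point $\theta'$ with $J(\theta')\ge J(\sigma)-\delta$ within $t_0$ steps. Each score moves by at most $d$ per step, so $\theta'\in\mathcal C(\sigma,R+2t_0d)$.

\emph{Case 1: some negative cut has $g_l(\theta')<\Gamma_2$.} Lemma~\ref{lm:pivot} and the induction hypothesis bound $f(\theta')$ below by a positive constant.

\emph{Case 2: no negative cut does.} Then all cuts in $K$ have gap at least $\Gamma_1$. If $\sigma$ has no negative cut, $f(\theta')\ge1/2$ by Lemma~\ref{lm:wide}(a). Otherwise, by Lemmas~\ref{lm:wide}(b) and~\ref{lm:pivot}, with probability at least $1/2$ the iterates enter $\mathcal C(\sigma',\Gamma_0+4d)$ for a better order $\sigma'$. There the induction hypothesis applies.

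The iterates form a Markov chain, and $\mathcal E$ is unaffected by deleting finitely many of them. The strong Markov property thus yields \eqref{eq:claim}.

The finitely many sets $\mathcal C(\sigma,0)$ cover the parameter space, so $\inf f>0$. By L\'evy's zero--one law \citep[Chapter~14]{williams1991},
\[
f(\theta^{(t)})=\PP(\mathcal E\mid\theta^{(0)},\dots,\theta^{(t)})\to\one_{\mathcal E}\quad\text{almost surely}.
\]
The limit cannot be zero, so $\PP(\mathcal E)=1$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Step 1: suboptimality equals growth of the scores.} For each $S$, the process
\[
M_T=X_S(\theta^{(T)})-X_S(\theta^{(0)})-\eta\sum_{t<T}X_S(\nabla J(\theta^{(t)}))
\]
is a martingale with bounded increments. Let $v_T$ be the sum of the conditional variances of its first $T$ increments. Almost surely, $M_T$ converges if $v_\infty<\infty$, and $M_T=o(v_T)$ otherwise \citep[Chapter~12]{williams1991}.

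Work on a path where this holds for all $S$ and where $\mathcal E$ occurs with order $\sigma$. Let $l\in K$ and $S=S_l$. By Lemmas~\ref{lm:incr} and~\ref{lm:drift}, the conditional variance at time $t$ is eventually $O(e^{-g_l})=O(L_l)$. Since $\zeta\to0$, we also have $X_l(\nabla J)=(1+o(1))\Delta_lL_l$. Finally, $X_l(\theta^{(T)})\to\infty$ by \eqref{eq:X}, so $\sum_tL_l(\theta^{(t)})$ must diverge. It follows that
\begin{equation}\label{eq:growth}
X_l(\theta^{(T)})=(1+o(1))\,\eta\Delta_l\sum_{t<T}L_l(\theta^{(t)}).
\end{equation}
Summing over $l\in K$ and using \eqref{eq:decomp} with $J(\sigma)=J^\star$, we get
\begin{equation}\label{eq:reg}
\Reg(T)=\frac{1+o(1)}\eta\sum_{l\in K}X_l(\theta^{(T)}).
\end{equation}

\paragraph{Step 2: upper bound.} Let $q_l=l(n-l)/2$, so that $2q_l-q_{l-1}-q_{l+1}=1$ and $\sum_{l=1}^{n-1}q_l=(n^3-n)/12$. Fix $\delta>0$ and set
\[
\beta_t=(1+\delta)\ln(t+2),\qquad F_t=\max_{S\subseteq[n]}\big(X_S(\theta^{(t)})-q_{|S|}\beta_t\big).
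\]
Since $\beta_t$ increases, $F_{t+1}$ can exceed $F_t$ only through a set $S\ne\emptyset,[n]$ whose value at time $t$ is within $d$ of the maximum. Let $|S|=l$, $i\in S$ and $j\notin S$. Comparing $S$ with $S\setminus\{i\}$ and $S\cup\{j\}$ gives
\[
\theta_i^{(t)}\ge(q_l-q_{l-1})\beta_t-d,\qquad \theta_j^{(t)}\le(q_{l+1}-q_l)\beta_t+d .
\]
Thus $g_S\ge\beta_t-2d$, and Lemma~\ref{lm:incr} gives $\E(F_{t+1}-F_t)_+\le2^n\eta C_0e^{2d-\beta_t}$. This is summable, so $\sup_tF_t<\infty$ almost surely. Letting $\delta\downarrow0$ along a sequence,
\[
\limsup_{T\to\infty}\frac{X_S(\theta^{(T)})}{\ln T}\le q_{|S|}\qquad\text{for all }S .
\]
With \eqref{eq:reg}, this proves the first claim.

\paragraph{Step 3: distinct indices.} If an order has only positive cuts, every other order has smaller value, by \eqref{eq:decomp} and Assumption~\ref{asmp:cov}. So it is the order $\sigma$ of Step 1, and $K=[n-1]$. By \eqref{eq:growth}, Step 2 and Lemma~\ref{lm:drift}, $\sum_{t<T}\zeta(\theta^{(t)})=O(\ln T)$. Hence some $t\in[T/2,T)$ has $\min_mg_m(\theta^{(t)})\ge(1-o(1))\ln T$. At that time \eqref{eq:X} gives
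\[
X_l(\theta^{(t)})\ge\frac1n\sum_{i\le l<j}(j-i)\min_mg_m(\theta^{(t)})=q_l\min_mg_m(\theta^{(t)}).
\]
The sum in \eqref{eq:growth} is nondecreasing, so $X_l(\theta^{(T)})\ge(1-o(1))X_l(\theta^{(t)})$. Therefore $X_l(\theta^{(T)})/\ln T\to q_l$ for all $l$.

The limit of $\Reg(T)/\ln T$ now follows from \eqref{eq:reg}. The limit of the scores follows from $\theta_l=X_l-X_{l-1}$, with $X_0=X_n=0$, and $q_l-q_{l-1}=\frac{n+1}2-l$. Every gap is thus $(1+o(1))\ln T$, and Theorem~\ref{thm:construction} gives the last claim. \qed

\subsection{Proof of Key Lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lm:incr}}

We have
\[
X_S(\nabla\ln\pi_\theta(a\mid s))=\one\{a\in S\}-\pi_\theta(S\mid s)\in[-1,1].
\]
A successful trajectory of length $m$ therefore has $|X_S(\widehat\nabla)|\le m\gamma^{m-1}\le H$. There are finitely many trajectories of each length, and $m\gamma^{m-1}\to0$. Hence $J(\theta)=\sum_\tau G(\tau)\PP_\theta(\tau)$ may be differentiated term by term, which gives $\E\widehat\nabla=\nabla J$.

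For the last claim, note that $G(\tau)\le\gamma^{h-1}$ for every step $h$ of $\tau$. Thus
\[
\E|X_S(\widehat\nabla)|\le\big\langle2\pi_\theta(S\mid s)\pi_\theta(S^c\mid s)\big\rangle_\theta .
\]
One of $S,S^c$ contains a highest-scoring type of $s$, and the other then has probability at most $|s|e^{-g}$. The right side is therefore at most $2kH^2e^{-g}\le C_0e^{-g}$. Averaging over the batch preserves these bounds. \qed

\subsubsection{Proof of Lemma~\ref{lm:drift}}

The upper bound on $L_l$ follows from \eqref{eq:viol}. For the lower bound, start from the two types that attain the minimum and the maximum in the definition of $g_l$. The first action violates cut $l$ with probability $1/(1+e^{g_l})$, and a violation has $w_l\ge H^{-2}$.

Write $\pi_x=\pi_\theta(x\mid s)$. Conditioning each term of $\E\widehat\nabla$ on $(s_h,a_h)$ gives
\[
X_l(\nabla J)=\Big\langle\sum_{i\le l<j}\pi_i\pi_j\big(Q^\theta(s,i)-Q^\theta(s,j)\big)\Big\rangle_\theta ,
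\]
where $i,j$ range over types present in $s$. The next frontier has size at most $k|s|$. So \eqref{eq:decomp} and \eqref{eq:viol} give $|Q^\theta(s,x)-Q^\sigma(s,x)|\le k^2H^2|s|\zeta$, and hence
\[
Q^\theta(s,i)-Q^\theta(s,j)=\sum_{m\in K}\Delta_m\big(w_m(s,j)-w_m(s,i)\big)+e_{ij},\qquad|e_{ij}|\le2k^2H^2|s|\zeta .
\]
We bound the contributions at a fixed $s$.
\begin{itemize}
\item \emph{The errors $e_{ij}$.} Since $\sum_{i\le l<j}\pi_i\pi_j\le|s|e^{-g_l}$, they contribute at most $2k^2H^2|s|^2\zeta e^{-g_l}$ in absolute value.

\item \emph{The term $m=l$, if $l\in K$.} It equals $\Delta_l\,\pi_\theta(S_l\mid s)\sum_j\pi_jw_l(s,j)$. Replacing $\pi_\theta(S_l\mid s)$ by $1$ changes it by at most $|s|^2e^{-2g_l}\le|s|^2\zeta e^{-g_l}$. After this replacement its discounted sum is $\Delta_lL_l$.

\item \emph{The terms $m\ne l$.} If $w_m(s,i)$ or $w_m(s,j)$ is nonzero, then $s$ contains a type $y\le\min\{l,m\}$, and $j>\max\{l,m\}$. Comparing both with a type between the two cuts gives $\theta_y-\theta_j\ge g_l+g_m$. These terms thus contribute at most $|s|\zeta e^{-g_l}$ in total.
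\end{itemize}
The total error at $s$ is at most $4k^2H^2|s|^2\zeta e^{-g_l}$, and $\occ{|s|^2}_\theta\le2k^2H^3$. \qed

\subsubsection{Proof of Lemma~\ref{lm:potential}}

The idea is to measure the gap between averages of two groups of types. We weight the groups so that the relevant ones are far from all other types. Fast exchanges of score within a group then leave its average unchanged.

A \emph{window} is a pair $\alpha=(P,N)$ of nonempty sets $P\subseteq S$ and $N\subseteq S^c$. Define
\[
D_\alpha(\theta)=\frac{X_P(\theta)}{|P|}-\frac{X_N(\theta)}{|N|},\qquad
y_\alpha(\theta)=(4n)^{-|P|-|N|}D_\alpha(\theta),\qquad Y(\theta)=\min_\alpha y_\alpha(\theta).
\]
Every window has $D_\alpha\ge g$, with equality for some pair of singletons. So $Y\le\max\{g,0\}$, and $Y\ge(4n)^{-n}g$ if $g\ge0$. Each $y_\alpha$ is linear, and $|y_\alpha(\xi)|\le d$. When $g>0$, call $\alpha$ \emph{active} if $y_\alpha(\theta)\le2Y(\theta)$.

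\paragraph{Step 1: active windows are isolated.} Let $\alpha=(P,N)$ be active, let $\bar\theta_N=X_N(\theta)/|N|$, and take $i\in S\setminus P$. The window $\alpha'=(P\cup\{i\},N)$ has $y_{\alpha'}\ge Y\ge y_\alpha/2$, which means $D_{\alpha'}\ge2nD_\alpha$. As $D_{\alpha'}$ is a convex combination of $D_\alpha$ and $\theta_i-\bar\theta_N$, we get $\theta_i-\bar\theta_N\ge2nD_\alpha$.

The numbers $\theta_j-\bar\theta_N$ for $j\in P$ are positive and have mean $D_\alpha$, so each is at most $nD_\alpha$. Hence $\theta_i-\theta_j\ge nD_\alpha\ge2g$ for all $j\in P$. Thus the scores in $S\setminus P$ lie at least $2g$ above all other scores. Symmetrically, those in $S^c\setminus N$ lie at least $2g$ below all others.

\paragraph{Step 2: active windows drift apart.} Since $X_{[n]}(\xi)=0$,
\[
D_\alpha(\xi)=\Big(\frac1{|P|}+\frac1{|N|}\Big)X_S(\xi)-\frac{X_{S\setminus P}(\xi)}{|P|}+\frac{X_{S^c\setminus N}(\xi)}{|N|}.
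\]
For active $\alpha$, Step 1 and Lemma~\ref{lm:incr} bound the mean absolute value of each of the last two terms by $\eta C_0e^{-2g}$. Under the hypothesis of (b), $\E X_S(\xi)\ge\eta ce^{-g}$, and also $\E|X_S(\xi)|\le\eta C_0e^{-g}$. So there are $c_1,C_1>0$ such that, for all sufficiently large $g$ and all active $\alpha$,
\begin{equation}\label{eq:moments}
\E\,y_\alpha(\xi)\ge c_1e^{-g},\qquad \E\,y_\alpha(\xi)^2\le C_1e^{-g}.
\end{equation}

\paragraph{Step 3: smoothing the minimum.} Let $U_\alpha$ be independent random variables with a fixed $C^\infty$ density supported in $[0,1]$, and let $\mu(v)=\E\min_\alpha(v_\alpha+U_\alpha)$. This is the convolution of a Lipschitz function with a smooth compactly supported kernel, so its Hessian is bounded. Its gradient is a probability vector, and $\min v\le\mu(v)\le\min v+1$. The same is true if the minimum is restricted to a nonempty subset of the windows. For $0<\lambda\le1/d$ put
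\[
\Psi(\theta)=\exp\big(-\mu(\lambda y(\theta))\big).
\]
Then (a) holds with $\lambda'=\lambda(4n)^{-n}$.

Suppose $(4n)^{-n}g>1/\lambda+2d$. Along the whole segment from $\theta$ to $\theta+\xi$, every inactive $y_\alpha$ exceeds the coordinate that is minimal at $\theta$ by more than $Y(\theta)-2d>1/\lambda$. Inactive windows may therefore be dropped from $\mu$ on this segment. Also, $\Psi$ changes by a factor of at most $e$ along it. Taylor's theorem gives
\[
\Psi(\theta+\xi)\le\Psi(\theta)\Big(1-\lambda\sum_{\alpha\text{ active}}u_\alpha\,y_\alpha(\xi)+C_2\lambda^2\sum_{\alpha\text{ active}}y_\alpha(\xi)^2\Big),
\]
where $u$ is a probability vector determined by $\theta$, and $C_2$ depends only on $n$. There are at most $2^n$ windows. Choose $\lambda$ so small that $2^nC_1C_2\lambda\le c_1/2$. Then choose $\Gamma$ large enough for \eqref{eq:moments} and for $(4n)^{-n}\Gamma>1/\lambda+2d$. Taking expectations proves (b) with $c'=\lambda c_1/2$. \qed

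\subsubsection{Proof of Lemma~\ref{lm:wide}}

If $K$ is empty there is nothing to prove. Otherwise let $c=\frac{c_0}2\min_{l\in K}|\Delta_l|$. For each positive cut $l$, let $\Psi_l$ be the function that Lemma~\ref{lm:potential} provides for $S_l$ and $c$. Take $\Gamma_0>0$ above all the thresholds in that lemma and such that $nC_0e^{-\Gamma_0}\le c$. Let $t_*$ be the first time that a cut in $K$ has gap below $\Gamma_0$. Before $t_*$, Lemma~\ref{lm:drift} gives
\[
\operatorname{sign}(\Delta_l)\,X_l(\nabla J)\ge ce^{-g_l}\qquad(l\in K).
\]

\paragraph{Positive cuts.} The process $\Psi_l(\theta^{(t\wedge t_*)})$ is a positive supermartingale. By the maximal inequality and Lemma~\ref{lm:potential}(a),
\[
\PP\big(t_*<\infty,\ g_l(\theta^{(t_*)})<\Gamma_0\big)\le e^{1+\lambda\Gamma_0-\lambda'\Gamma_1}\le\frac1{2n}
\]
if $\Gamma_1$ is large. Summing the inequality in Lemma~\ref{lm:potential}(b) shows that $\sum_{t<t_*}e^{-g_l}\Psi_l$ has finite mean. Its terms are at least $e^{-1-(1+\lambda)g_l}$, so $g_l\to\infty$ almost surely on $\{t_*=\infty\}$. This proves (a).

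\paragraph{Negative cuts.} Let $l$ be negative. Before $t_*$, \eqref{eq:X} gives $X_l(\theta^{(t)})\ge g_l(\theta^{(t)})/2>0$. Hence
\[
X_l(\theta^{(t\wedge t_*)})+\eta c\sum_{t'<t\wedge t_*}e^{-g_l(\theta^{(t')})}
\]
is a supermartingale bounded below by $-d$, and it converges almost surely. On $\{t_*=\infty\}$ both terms would therefore stay bounded. But a bounded first term keeps $g_l$ bounded, which makes the second term diverge. So $t_*<\infty$ almost surely.

With probability at least $1/2$, no positive cut has gap below $\Gamma_0$ at time $t_*$, and then some negative cut does. A gap changes by at most $2d$ in one step, so all gaps in $K$ are at least $\Gamma_0-2d$ at that time. This proves (b). \qed

\subsubsection{Proof of Lemma~\ref{lm:steer}}

We adapt the perceptron argument of \citet{novikoff1962}. If $J(\sigma)\le\delta$ the claim is trivial. Otherwise choose a finite set $\mathcal T$ of successful trajectories, each of positive probability under $\sigma$, with
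\[
\sum_{\tau\in\mathcal T}\PP_\sigma(\tau)G(\tau)\ge J(\sigma)-\delta/2 .
\]
Let $m$ bound their lengths, and put $\ell_\tau(\theta)=\sum_h(1-\pi_\theta(a_h\mid s_h))$. For $\tau\in\mathcal T$,
\[
\PP_\theta(\tau)=\PP_\sigma(\tau)\prod_h\pi_\theta(a_h\mid s_h)\ge\PP_\sigma(\tau)(1-\ell_\tau(\theta)).
\]
Returns lie in $[0,1]$, so $J(\theta)\ge J(\sigma)-\delta$ as soon as $\ell_\tau(\theta)\le\delta/2$ for all $\tau\in\mathcal T$.

Define a deterministic sequence from $\vartheta_0=\theta^{(0)}$. While some $\tau\in\mathcal T$ has $\ell_\tau(\vartheta_t)>\delta/2$, pick one and set $\vartheta_{t+1}=\vartheta_t+\eta\widehat\nabla(\tau;\vartheta_t)$. This is the update made when all $b$ episodes equal $\tau$. We show that the sequence stops after a bounded number of steps.

Let $u=(-1,-2,\dots,-n)^\top$. On a trajectory of $\sigma$, the action $a$ is the smallest type in $s$. Therefore
\[
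u^\top\nabla\ln\pi_\theta(a\mid s)=\sum_j\pi_\theta(j\mid s)(j-a)\ge1-\pi_\theta(a\mid s),
\]
and so $u^\top(\vartheta_t-\vartheta_0)\ge t\,\eta\gamma^m\delta/2$.

Next put $\theta^\circ_i=\max_{j\ge i}\theta^{(0)}_j$. This vector is nonincreasing in $i$, and $\|\vartheta_0-\theta^\circ\|_\infty\le R$. On trajectories in $\mathcal T$ we thus have $\pi_{\theta^\circ}(a\mid s)\ge1/|s|\ge1/(km)$. Concavity of $\theta\mapsto\ln\pi_\theta(a\mid s)$ gives
\[
(\theta-\theta^\circ)^\top\nabla\ln\pi_\theta(a\mid s)\le\ln\pi_\theta(a\mid s)-\ln\pi_{\theta^\circ}(a\mid s)\le\ln(km).
\]
Expanding the square at each step yields
\[
\|\vartheta_t-\theta^\circ\|_2^2\le nR^2+t\big(2d\ln(km)+nd^2\big).
\]
The displacement along $u$ grows linearly in $t$, while the total displacement is $O(1+\sqrt t)$. Hence the sequence stops by a time $t_0$ that does not depend on $\theta^{(0)}\in\mathcal C(\sigma,R)$.

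Until then, $\|\vartheta_t-\theta^\circ\|_\infty\le R+t_0d$, so each prescribed action has probability at least $e^{-2(R+t_0d)}/(km)$. At most $bt_0$ episodes are prescribed, all from the finite set $\mathcal T$. The probability that REINFORCE follows the whole sequence is therefore at least some constant $p_0>0$. \qed

\subsubsection{Proof of Lemma~\ref{lm:pivot}}

Sort each block of $\sigma$ by decreasing score. In the resulting order, each score is at least every later score minus $R$. Let $i$ and $j$ be the types now in positions $l$ and $l+1$. Then $\theta_i\le\min_{S_l}\theta+R$ and $\theta_j\ge\max_{S_l^c}\theta-R$, so $\theta_i-\theta_j\le\Gamma+2R$. Exchanging $i$ and $j$ gives an order $\sigma'$ with $\theta\in\mathcal C(\sigma',\Gamma+2R)$. By \eqref{eq:swap}, $J(\sigma')>J(\sigma)$. \qed

\section{Proof of Proposition~\ref{prop:coverage} and Theorems~\ref{thm:trap} and~\ref{thm:poly}}\label{app:other}

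\subsection{Proof of Proposition~\ref{prop:coverage}}

Let $\gamma=3/4$ and $s_1=\{1,2\}$. Type 1 ends the episode and succeeds with probability $1/2$. Type 2 is replaced by one node of type 3, and type 3 is always a goal. Then $J^\star=3/4$. Put $x=\theta_1-\theta_2$, $y=\theta_1-\theta_3$, $u=1/(1+e^x)$ and $v=1/(1+e^y)$. We have
\[
J=\frac12-\frac{u(1-3v)}8,\qquad \partial_xJ=\frac{u(1-u)(1-3v)}8,\qquad \partial_yJ=-\frac{3uv(1-v)}8 .
\]
The mean increments of $x$ and $y$ are $\eta(2\partial_xJ+\partial_yJ)$ and $\eta(\partial_xJ+2\partial_yJ)$. If $x,y\ge5$, then $u,v<0.01$, so both are at least $\eta u/10$, and $J<1/2$.

With probability $1-u$ an episode expands type 1 at once, in which case $\|\widehat\nabla\|_\infty\le u$. The increments of $x$ and $y$ are thus bounded and have second moments $O(u)$. For small $\lambda>0$, it follows that $e^{-\lambda x}+e^{-\lambda y}$ is a supermartingale until $\min\{x,y\}<5$. By the maximal inequality, once $x$ and $y$ are large enough they stay at least $5$ forever with probability at least $1/2$.

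Finally, a batch of successful one-step episodes adds $2\eta u$ to $x$ and $\eta u$ to $y$. A finite run of such batches has positive probability and makes $x$ and $y$ as large as we wish. \qed

\subsection{Proof of Theorem~\ref{thm:trap}}

\paragraph{The environment.} Let $\kappa=\epsilon/10\le0.01$ and $\gamma=1-\kappa^2$, and let $M$ be a large integer.
\begin{itemize}
\item Type 1 is a goal with probability $\kappa$, and is otherwise replaced by $M$ nodes of type 2.
\item Type 2 is always replaced by $19$ nodes of type 3.
\item Type 3 is always replaced by $M^2$ nodes of type 1.
\end{itemize}
The frontier $s_A$ has $M^3$ nodes of each type, $s_B$ has one node of type 1 and $19$ of type 2, and $s_C$ is a single node of type 1. The distribution $\rho$ gives mass $\kappa$ to each of $s_A$ and $s_B$, mass $\kappa/30$ to each of the three pairs, and mass $1-2.1\kappa$ to $s_C$. We take $k=3M^3$.

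Put $x=\theta_2-\theta_1$ and $y=\theta_3-\theta_1$. Fix $R$ with $\max\{1/\kappa,361\}\,e^{-R}\le0.1$, and let $\mathcal B=\{|x|,|y|\le R\}$. Below, $o(1)$ refers to $M\to\infty$ and is uniform on $\mathcal B$. Steps after time $m$ contribute at most $\gamma^m$ to a value, so to compute limits it suffices to examine any fixed number of steps.

\paragraph{Values on $\mathcal B$.} From $s_A$, the counts change by $O(M^2)$ in a fixed number of steps. Each step therefore picks type 1 with probability $\pi_1+o(1)$, where $\pi_1=1/(1+e^x+e^y)$. This gives
\[
V^\theta(s_A)=\frac{\kappa\pi_1}{1-\gamma(1-\kappa\pi_1)}+o(1)=\frac1{\gamma+\kappa(1+e^x+e^y)}+o(1).
\]
Similarly, always picking type 1 has value $1/(\gamma+\kappa)\ge1-\kappa$.

From $s_C$, an unsuccessful first step leaves $M$ nodes of type 2. Only $O(1)$ other nodes appear in a fixed number of steps, so with probability $1-o(1)$ only type 2 is picked. Hence $V^\theta(s_C)=\kappa+o(1)$.

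From $s_B$, a node of type 1 or 3 is picked within $20$ steps. Let $z(\theta)$ be the probability that type 1 comes first. In that case the conditional value is at most $\kappa+o(1)$, as for $s_C$. In the other case $M^2$ nodes of type 1 appear. They compete with $O(M)$ others, so with probability $1-o(1)$ only type 1 is picked. Therefore
\[
(1-z)\gamma^{20}(1-\kappa)-o(1)\le V^\theta(s_B)\le1-z+\kappa+o(1).
\]
The first step shows that $z\ge1/(1+19e^x)$. At most $361$ nodes of type 3 are open at the deciding step, so also $z\ge1/(1+361e^y)$. At least $19$ of them are open if the deciding step is not the first, so $z(0)\le\frac1{20}+\frac1{20}$.

\paragraph{The trap.} At $\theta=0$, these bounds give $V^\theta(s_A)+V^\theta(s_B)\ge0.97+0.88-o(1)$. If $x=R$ or $y=R$, then $V^\theta(s_A)\le0.1+o(1)$. If $x=-R$ or $y=-R$, then $V^\theta(s_B)\le0.11+o(1)$. The pairs have total mass $0.1\kappa$, so
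\[
J(0)-\max_{\partial\mathcal B}J\ge\kappa(1.85-1.11-0.1)-o(1),\qquad \max_{\mathcal B}J\le3.1\kappa+o(1).
\]
From $s_C$, the order $(1,3,2)$ either succeeds at once or reaches $M^2$ nodes of type 1 in three steps. Hence $J^\star\ge(1-2.1\kappa)\gamma^3(1-\kappa)-o(1)$. For large $M$ we conclude that $J(0)>\max_{\partial\mathcal B}J$, that $J<\epsilon$ on $\mathcal B$, and that $J^\star>1-\epsilon$.

We have $\|\nabla\ln\pi_\theta\|_2^2\le2$ and $\|\nabla^2\ln\pi_\theta\|_2\le1$. Differentiating $J=\sum_\tau G(\tau)\PP_\theta(\tau)$ twice gives
\[
\|\nabla^2J\|_2\le\max_m\gamma^{m-1}(2m^2+m)\le6H^2,
\]
since $m^2\gamma^{m-1}\le2\sum_{h\le m}h\gamma^{h-1}\le2H^2$. For $\eta\le1/(6H^2)$, it follows that $J\ge J(\theta^{(t)})$ on the whole segment from $\theta^{(t)}$ to $\theta^{(t+1)}$. The polygonal path of the iterates thus has $J\ge J(0)$ throughout, and it never meets $\partial\mathcal B$. \qed

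\subsection{Proof of Theorem~\ref{thm:poly}}

With $c_0$ and $C_0$ as in Appendix~\ref{app:main}, set
\begin{equation}\label{eq:params}
e^\beta=\frac{5n^2HC_0}{c_0\epsilon},\qquad \omega=nC_0e^{-2\beta},\qquad
m=\Big\lceil\frac{e^\beta}{c_0}\Big\rceil,\qquad b=\Big\lceil\frac{2H^2}{\omega^2}\ln\frac{2nm}\delta\Big\rceil .
\end{equation}
In every round all gaps equal $\beta$. By Lemma~\ref{lm:drift}, $|X_l(\nabla J)-\Delta_lL_l|\le\omega$ and $c_0e^{-\beta}\le L_l\le C_0e^{-\beta}$. Since $|X_l(\widehat\nabla)|\le H$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,
\[
|X_l(\overline\nabla)-\Delta_lL_l|\le2\omega
\]
for every cut in each of the first $m$ rounds. We work on this event.

If a round makes an exchange at cut $l$, then $\Delta_lL_l<-\omega$, so $\Delta_l<-ne^{-\beta}$. By \eqref{eq:swap}, $J(\sigma)$ increases by at least $2c_0ne^{-\beta}>1/m$. As $0\le J\le1$, the procedure stops within $m$ rounds. It uses at most $mb$ episodes, which is of the stated order.

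When it stops, every cut has $\Delta_lL_l\ge-5\omega$, so $\Delta_l\ge-5\omega e^\beta/c_0=-\epsilon/(nH)$. Since $0\le\occ{w_l}_{\pi,s}\le H$, \eqref{eq:decomp} gives $V^\pi(s)-V^\sigma(s)\le\epsilon$ for all $\pi$ and $s$. The greedy decoding of the output is $\sigma$. \qed

\section{Proof of Construction}\label{app:construction}

\subsection{Proof of Lemma~\ref{lm:decomp}}

Relabel the types so that $\sigma(l)=l$. For $z\in[0,1]^n$ let
\[
\phi_x(z)=\gamma p_x\,\E\prod_{c}z_{\mathrm{type}(c)}\in[0,\gamma],
\]
where the product runs over the random children of a node of type $x$. For $0\le l\le n$, let $z^l$ be the solution of
\[
z_x=\phi_x(z)\quad(x\le l),\qquad z_x=1\quad(x>l)
\]
obtained by iterating these equations from the all-ones vector. The maps are continuous and monotone, so the iteration decreases to a solution, and $z^l$ is nonincreasing in $l$. Define
\[
A_l(x)=1-\phi_x(z^l),\qquad B_l(s)=1-\prod_y(z^l_y)^{s(y)},\qquad w_l(s,x)=\one\{x>l\}A_l(x)B_l(s).
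\]
Then $A_l(x)\in[1-\gamma,1]$ is nondecreasing in $l$, and $A_0(x)=1-\gamma p_x$. Also $B_l(s)\in[1-\gamma,1]$ if $s$ contains a type at most $l$, and $B_l(s)=0$ otherwise. This gives the stated range of $w_l$.

Expand a node of type $x$ in $s$. Let $s^-$ be $s$ without that node, and let $s'$ be the next frontier. Since $B_l(\emptyset)=0$,
\[
\gamma\,\E B_l(s')=\gamma p_x-\phi_x(z^l)\big(1-B_l(s^-)\big).
\]
If $x\le l$, the last product equals $1-B_l(s)$. If $x>l$, then $B_l(s^-)=B_l(s)$. In both cases
\begin{equation}\label{eq:onestep}
B_l(s)-\gamma\,\E B_l(s')=A_0(x)-\one\{x>l\}A_l(x)+w_l(s,x).
\end{equation}

Define $\nu_1,\dots,\nu_n$ recursively by
\begin{equation}\label{eq:nu}
\nu_xA_{x-1}(x)=r_x+\sum_{l=1}^{x-1}\nu_l\big(A_l(x)-A_{l-1}(x)\big).
\end{equation}
As $0\le r_x\le A_0(x)$, induction shows that $\nu_x\in[0,1]$. Summation by parts turns \eqref{eq:nu} into $r_x=\nu_1A_0(x)-\sum_{l<x}\Delta_lA_l(x)$. Put $\Delta_n=\nu_n$ and $U=\sum_{l=1}^n\Delta_lB_l$. Multiplying \eqref{eq:onestep} by $\Delta_l$ and summing over $l$ gives
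\[
U(s)-r_x-\gamma\,\E U(s')=\sum_{l=1}^{n-1}\Delta_lw_l(s,x).
\]
The function $U$ is bounded and $U(\emptyset)=0$. Taking discounted sums along any policy $\pi$ therefore gives $U(s)-V^\pi(s)=\sum_{l<n}\Delta_l\occ{w_l}_{\pi,s}$. The policy $\sigma$ violates no cut, so $U=V^\sigma$. Both identities in \eqref{eq:decomp} follow. \qed

\subsection{Proof of Theorem~\ref{thm:construction} and the Two Examples}

The numbers $\Delta_l$ do not depend on $\rho$. Take $\rho$ uniform on pairs and choose an order of maximal value. By \eqref{eq:swap} it has no negative cut.

For any order without negative cuts, \eqref{eq:decomp} gives $V^\sigma\ge V^\pi$ for all $\pi$, so $V^\sigma=V^\star$. The bound on $V^\star-V^\theta$ follows from \eqref{eq:decomp}, \eqref{eq:viol} and $\Delta_l\le1$. If every positive cut has a positive gap, greedy decoding violates none of them, so its value is $V^\star$ by \eqref{eq:decomp}. \qed

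\paragraph{Depth-first search.} Number the levels of a perfect $k$-ary tree from the leaves upward. Let $r_1>0$, $r_x=0$ for $x>1$, and $p_x=1-r_x$. For $x>1$ we have $A_l(x)=1-\gamma$ when $l<x-1$, and $A_{x-1}(x)>1-\gamma$. By \eqref{eq:nu},
\[
\nu_x=\nu_{x-1}\Big(1-\frac{1-\gamma}{A_{x-1}(x)}\Big)\in(0,\nu_{x-1}).
\]
All cuts are positive, so it is optimal to expand a deepest open node.

\paragraph{Breadth-first search.} Number the levels from the root downward, with $r_1>\dots>r_n$ and $p_x=1-r_x$. Then $A_l(x)=A_0(x)$ for all $l<x$, so $\nu_x=r_x/(1-\gamma+\gamma r_x)$ decreases in $x$. All cuts are positive, so it is optimal to expand a shallowest open node.

\end{document}
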